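\documentclass[12pt,a4paper]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[margin=2.6cm]{geometry}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\eb}{\mathbf{E}}
\newcommand{\pb}{\mathbf{P}}
\newcommand{\qb}{\mathbf{Q}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\tr}[1]{\langle #1\rangle}

\begin{document}

\title{On the Accuracy of the Brownian Approximation\\
of Compound Poisson Limiting Likelihood Ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dachian and Negri proved that, for a regular noise density, the compound
Poisson likelihood ratio of change-point type models converges to the Brownian
one as the jump size $\gamma$ tends to zero. We study the accuracy of this
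approximation for an arbitrary positive noise density. After a normalization
based on the Chernoff coefficient, the limiting densities of the smallest and
largest maximum likelihood estimators are close to the Brownian one in
\emph{relative} error, uniformly on the whole line. This error is bounded above
and below by absolute multiples of an explicit Lyapunov type ratio, which is of
order $\gamma$ when the score has a third moment. For the Bayesian estimators
we prove a Berry--Esseen bound with an exponential weight. It is of order
$\gamma^2$ for symmetric noise whose score has a fourth moment.
\end{abstract}

\section{Introduction}

In the method of Ibragimov and Khasminskii~\cite{IKh}, the limit laws of
estimators are functionals of a limiting likelihood ratio process. Two such
processes are common in change-point problems. A change of fixed size in a
regression or an autoregression leads to a compound Poisson process whose law
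depends on the noise. A vanishing change leads to a Brownian motion with drift,
which is much easier to use. One therefore often replaces the first process by
the second, and this paper is about the error of the replacement.

\subsection*{The process \boldmath$Z_{\gamma,f}$}

Let $\gamma>0$ and let $f$ be a strictly positive probability density on $\RR$.
Take Poisson processes $\Pi_\pm$ of unit rate and variables
$\varepsilon,\varepsilon_k^\pm$ of density $f$, all independent, and put
$$
\ln Z_{\gamma,f}(\pm x)=\sum_{k=1}^{\Pi_\pm(x)}
\ln\frac{f(\varepsilon_k^\pm\pm\gamma)}{f(\varepsilon_k^\pm)}\,,\qquad x\geq0.
$$
Let $\xi^-_{\gamma,f}$ and $\xi^+_{\gamma,f}$ be the infimum and the supremum
of the set on which $Z_{\gamma,f}$ is maximal. The variables
$$
\zeta_{\gamma,f}=\frac{\int_\RR x\,Z_{\gamma,f}(x)\,dx}
{\int_\RR Z_{\gamma,f}(x)\,dx}\quad\text{and}\quad
\xi^\alpha_{\gamma,f}=\alpha\,\xi^-_{\gamma,f}+(1-\alpha)\,\xi^+_{\gamma,f},
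\quad\alpha\in[0,1],
$$
describe the limiting errors of the Bayesian and of the maximum likelihood
estimators. We write $B_{\gamma,f}$ and $M^\alpha_{\gamma,f}$ for their second
moments and $E^\alpha_{\gamma,f}=B_{\gamma,f}/M^\alpha_{\gamma,f}$ for the
relative efficiency. The underlying models are reviewed in~\cite{DN}.

\subsection*{The process \boldmath$Z_0$}

Let $Z_0(x)=\exp\{W(x)-|x|/2\}$, with $W$ a two-sided Wiener process, and let
$\zeta_0$ and $\xi_0$ be the same functionals of $Z_0$. The density of $\xi_0$,
found by Bhattacharya and Brockwell~\cite{BB} (see also Yao~\cite{Yao}), is
\begin{equation}
\label{p0}
p_0(y)=\tfrac32\,e^{|y|}\,\Phi\bigl(-\tfrac32\sqrt{|y|}\bigr)
-\tfrac12\,\Phi\bigl(-\tfrac12\sqrt{|y|}\bigr),
\end{equation}
where $\Phi$ is the standard normal distribution function. In particular
$p_0(0)=1/2$ and $\eb\xi_0^2=26$. Rubin and Song~\cite{RS} showed that
$\eb\zeta_0^2=16\,\zeta(3)$, with $\zeta(\cdot)$ the Riemann zeta function.

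\subsection*{The results of the present paper}

Following the work of Dachian~\cite{D} on Poisson likelihood ratios, Dachian
and Negri~\cite[Theorem~1]{DN} considered densities such that $\sqrt f$ is
continuously differentiable in $L^2$, with Fisher information $I$. They proved
that $Z_{\gamma,f}(\cdot/I\gamma^2)$ converges weakly to $Z_0$ as $\gamma\to0$,
and that $I\gamma^2\zeta_{\gamma,f}$ and $I\gamma^2\xi^\alpha_{\gamma,f}$
converge to $\zeta_0$ and $\xi_0$ together with their moments.

Gushchin, Kordzakhia and Novikov~\cite{GKN} later described all translation
invariant experiments with independent increments, characterized weak
convergence in this class, and obtained exponential bounds for the Pitman
estimators. Brownian limits of the compound Poisson processes of threshold
models were also studied by Yu and Phillips~\cite{YP} and by Li, Ling, Tong and
Yang~\cite{LLTY}. In discrete time, the law of the maximum likelihood estimator
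was analyzed by Hinkley~\cite{Hin}. For Gaussian random walks, exact
expressions are given in~\cite{FJK} and second order expansions of moments
in~\cite{Wu}. We do not know of earlier error bounds for the laws of
$\xi^\alpha_{\gamma,f}$ or $\zeta_{\gamma,f}$ with a general $f$.

We prove such bounds, with absolute constants and with no smoothness or moment
assumption on $f$. The scale $I\gamma^2$ is replaced by
$$
\rho=8\Bigl(1-\min_{0\leq z\leq1}\int_\RR f(x+\gamma)^z f(x)^{1-z}\,dx\Bigr),
$$
and the errors are expressed through two numbers $L$ and $K\leq2L$ defined
in~\eqref{LK}. For $L$ below an absolute threshold, Theorem~\ref{T1} shows that
the densities $p^\pm$ of $\rho\,\xi^\pm_{\gamma,f}$ satisfy
$$
cL\leq\sup_{y\neq0}\Bigl|\frac{p^\pm(y)}{p_0(y)}-1\Bigr|\leq CL.
$$
As a consequence, for every $\alpha$, a single relative error bound covers all
tail probabilities and all absolute moments of $\xi^\alpha_{\gamma,f}$.
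Theorem~\ref{T2} states that
$$
\bigl|\pb(\rho\,\zeta_{\gamma,f}\leq y)-\pb(\zeta_0\leq y)\bigr|
\leq CKe^{-c|y|}.
$$
These results contain those of~\cite[Theorem~1]{DN} on the estimators, and they
also apply to many densities of infinite Fisher information. The lower bound
concerns the densities $p^\pm$. We do not claim that the rate is optimal for an
individual moment, or in Theorem~\ref{T2}.

The proof of Theorem~\ref{T1} uses exponential tilting and overshoots, as in
Siegmund's corrected diffusion approximations~\cite{Sie}. It also uses an
approximate reflection principle, related to the one by which Denisov, Tarasov
and Wachtel~\cite{DTW,DTW2} obtained Berry--Esseen bounds for walks conditioned
to stay positive. Their bounds concern distribution functions on the diffusive
scale, whereas we need a relative error linear in $L$, at all times, for a
local quantity of order $t^{-3/2}$. The proof of Theorem~\ref{T2} combines
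Lindeberg's replacement method with Malliavin integration by parts, an idea
familiar from the work of Bally and Talay~\cite{BT} on the Euler scheme.

Section~\ref{MR} states the theorems and derives them from a series of lemmas,
which are proved in Section~\ref{PL}.

\section{Asymptotics of \boldmath$Z_{\gamma,f}$}
\label{MR}

The letters $c$ and $C$ denote positive absolute constants that may change from
line to line, and $L_0$ is a sufficiently small positive absolute constant.
Constants implied by $O(\cdot)$ are absolute unless stated otherwise.

\subsection*{Normalization and error parameters}

Put $\ell=\ln\bigl(f(\varepsilon+\gamma)/f(\varepsilon)\bigr)$. A density cannot
be periodic, so $\pb(\ell\neq0)>0$. Hence $z\mapsto\eb e^{z\ell}$ is strictly
convex on $[0,1]$. It equals $1$ at both ends, so it has a unique minimizer
$\theta\in(0,1)$, and $\rho=8(1-\eb e^{\theta\ell})>0$. With
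$\tr x=\max(-1,\min(1,x))$, define
\begin{equation}
\label{LK}
\begin{gathered}
\mu(dx)=\frac{(e^{x/2}-1)^2\,\pb(\ell\in dx)}{\eb(e^{\ell/2}-1)^2}\,,\\
L=\int|\tr x|\,\mu(dx),\qquad
K=\Bigl|\int\tr x\,\mu(dx)\Bigr|+\int\tr x^2\,\mu(dx).
\end{gathered}
\end{equation}
Clearly $0<L^2\leq K\leq2L$.

A change of variable shows that
$\ln\bigl(f(\varepsilon-\gamma)/f(\varepsilon)\bigr)$ has the law of $-\ell$
under the measure $e^\ell\,d\pb$. Thus replacing $f(x)$ by $f(-x)$ exchanges
the two halves of $Z_{\gamma,f}$, reflects $\mu$, and preserves $\rho$, $L$ and
$K$. We call this operation \emph{reflection}. For symmetric $f$ it shows that
the first term of $K$ vanishes.

Let $X(y)=Z_{\gamma,f}(y/\rho)$ and $Y_t=\ln X(t)$, $t\geq0$. The process $Y$
has L\'evy measure $\nu(dx)=\rho^{-1}\pb(\ell\in dx)$ and exponent
$\psi(z)=\int(e^{zx}-1)\,\nu(dx)$, with $\psi(1)=0$ and
$\psi(\theta)=-1/8$. Put
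$$
\chi=-8\psi(1/2)\in(0,1],\qquad\nu^*(dx)=e^{\theta x}\nu(dx),\qquad
\sigma^2=\int x^2\,\nu^*(dx).
$$
Then $\int x\,\nu^*(dx)=\psi'(\theta)=0$, and
\begin{equation}
\label{chi}
(e^{x/2}-1)^2\,\nu(dx)=\tfrac\chi4\,\mu(dx),\qquad
\eb X^{1/2}(y)=e^{-\chi|y|/8}.
\end{equation}

\subsection*{The maximum likelihood estimators}

\begin{theorem}
\label{T1}
Suppose that $L\leq L_0$. Then $\rho\,\xi^\pm_{\gamma,f}$ have densities
$p^\pm$, continuous outside the origin, and
\begin{equation}
\label{main}
cL\leq\sup_{y\neq0}\Bigl|\frac{p^\pm(y)}{p_0(y)}-1\Bigr|\leq CL.
\end{equation}
If the law of $\ell$ has no atoms, the same holds for the density $p^\alpha$ of
$\rho\,\xi^\alpha_{\gamma,f}$, for all $\alpha\in[0,1]$. With or without atoms,
\begin{equation}
\label{loss}
(1-CL)\,\eb w(\xi_0)\leq\eb w(\rho\,\xi^\alpha_{\gamma,f})
\leq(1+CL)\,\eb w(\xi_0)
\end{equation}
for all $\alpha\in[0,1]$ and all functions $w\geq0$ that are nonincreasing on
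$(-\infty,0]$ and nondecreasing on $[0,\infty)$.
\end{theorem}

To state the lemmas, let $\pb_x$, $\qb_x$ and $\pb^*_x$ be the laws under which
$Y$ starts at $x$ and is compound Poisson with L\'evy measure $\nu$,
$e^v\nu(dv)$ and $\nu^*$, respectively. Let $\tau=\inf\{t\geq0:Y_t<0\}$ and
$$
V(x)=\qb_x(\tau=\infty)=\pb\Bigl(\sup_{y\leq0}\ln X(y)\leq x\Bigr),\qquad
u(t,x)=\eb_x[V(Y_t);\,\tau>t].
$$
Finally, with $S_n$ the sum of $n$ independent copies of $\ell$, put
$$
H=\frac1\rho\exp\Bigl\{-\sum_{n\geq1}\frac1n\,\eb\min(1,e^{S_n})\Bigr\}.
$$
This number is invariant under reflection. The first lemma compares $\psi$
with the Brownian exponent $z(z-1)/2$.

\begin{lemma}
\label{L1}
For all $f$ and $\gamma$ there is a random variable $\eta$ such that
\begin{equation}
\label{factor}
\psi(z)=\tfrac\chi2\,z(z-1)\,\eb e^{(z-1/2)\eta},\qquad0<\operatorname{Re}z<1,
\end{equation}
and $\eb\bigl(1-e^{-|\eta-\eta'|/2}\bigr)\geq cL$ for an independent copy
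$\eta'$. If $L\leq L_0$, then
\begin{gather}
\label{par}
\theta=\tfrac12+O(L),\qquad\chi=1+O(L^2),\qquad\sigma^2=1+O(L),\\
\label{mom}
\int|x|^3e^{|x|/4}\,\nu^*(dx)\leq CL,\qquad\int_{|x|>1}(1+e^x)\,\nu(dx)\leq CL.
\end{gather}
\end{lemma}

The next two lemmas hold for all $f$ and $\gamma$.

\begin{lemma}
\label{L2}
The densities $p^\pm$ exist, and for $t>0$
$$
p^+(t)=H\,\frac{u(t,0)}{V(0)}\,,\qquad
p^-(t)=H\,\frac{\int_{x>0}u(t,x-)\,\nu(dx)}{\int_{x>0}e^xV(x-)\,\nu(dx)}\,.
$$
These functions are continuous, nonincreasing and at most $H$. If the law of
$\ell$ has no atoms, then $p^\alpha$ exists, and on $(0,\infty)$ it is
continuous and satisfies $p^-\leq p^\alpha\leq p^+$.
\end{lemma}

\begin{lemma}
\label{L3}
We have $H\leq\frac\chi2\,e^{-cL}$.
\end{lemma}

For the upper bound we need estimates on the centered process that are linear
in $L$. For $x\geq0$ put $b(x)=\eb^*_x|Y_\tau|$ and $h(x)=x+b(x)$.

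\begin{lemma}
\label{L4}
Let $L\leq L_0$ and $x,z\geq0$. Then:
\begin{itemize}
\item[\rm(a)] $b(x)\leq CL$ and $\eb^*_xY_\tau^2\leq CLh(x)$;
\item[\rm(b)] $\eb^*_x(\tau\wedge t)\leq Ch(x)(L+\sqrt t\,)$ and
$\eb^*_x\bigl[|Y_\tau|(\tau\wedge t)\bigr]\leq CLh(x)\sqrt t$ for $t\geq0$;
\item[\rm(c)] $\pb^*_x(z\leq Y_t\leq z+1,\,\tau>t)\leq Ch(x)(1+z)\,t^{-3/2}$
for $t\geq1$;
\item[\rm(d)] $\eb^*_x\bigl[|Y_\tau|;\,t<\tau\leq t+1\bigr]\leq
CLh(x)\,t^{-3/2}$ for $t\geq1$.
\end{itemize}
\end{lemma}

They lead to the central estimate, in which the error does not depend on time.

\begin{lemma}
\label{L5}
Let $L\leq L_0$. For all $x,t\geq0$ we have $1-e^{-x}\leq V(x)\leq x+CL$ and
$$
\Bigl|\frac{u(t,x)}{2p_0(t)}-V(x)\Bigr|\leq C\bigl(LV(x)+x^2e^{\theta x}\bigr).
$$
\end{lemma}

Let us deduce Theorem~\ref{T1}. Lemmas~\ref{L2} and~\ref{L5} give at once
$p^+(t)=2Hp_0(t)(1+O(L))$ for $t>0$. To treat $p^-$, put
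$N=\int_{x>0}V(x-)\,\nu(dx)$ and $N_1=\int_{(0,1]}x\,\nu(dx)$. Since $\nu^*$ is
centered, the Cauchy--Schwarz inequality yields
$$
\int_{x>0}x\,\nu^*(dx)=\frac12\int|x|\,\nu^*(dx)
\geq\frac{\sigma^4}{2\int|x|^3\,\nu^*(dx)}\geq\frac cL\,.
$$
The region $x>1$ contributes $O(L)$ to the left side, so $N\geq cN_1\geq c/L$.
Consequently
$$
\int_{x>0}u(t,x-)\,\nu(dx)=2p_0(t)\bigl(N+O(LN+\sigma^2)\bigr)
=2p_0(t)\,N\,(1+O(L))
$$
and
$$
0\leq\int_{x>0}(e^x-1)V(x-)\,\nu(dx)\leq C(\sigma^2+LN_1+L)\leq CLN.
$$
Thus $p^-$ obeys the same estimate as $p^+$. By reflection,
$p^\pm(y)=2Hp_0(y)(1+O(L))$ for all $y\neq0$. Integration over $\RR$ gives
$2H=1+O(L)$, which proves the upper bound in~\eqref{main}. The lower bound
follows on letting $y\to0$, because $p^\pm\leq H\leq\frac12e^{-cL}$ and
$p_0(0)=\frac12$. The last assertion of Lemma~\ref{L2} and its reflection
extend both bounds to $p^\alpha$.

Finally, the probability that $\xi^\alpha_{\gamma,f}$ falls in a half-line lies
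between the corresponding probabilities for $\xi^\pm_{\gamma,f}$. Each set
$\{w>s\}$ is a union of at most two disjoint half-lines, so integration in $s$
gives~\eqref{loss}.

\subsection*{The Bayesian estimators}

\begin{theorem}
\label{T2}
Suppose that $L\leq L_0$. Then for all $y\in\RR$
$$
\bigl|\pb(\rho\,\zeta_{\gamma,f}\leq y)-\pb(\zeta_0\leq y)\bigr|
\leq CKe^{-c|y|}.
$$
\end{theorem}

By integration, each moment or absolute moment of $\rho\,\zeta_{\gamma,f}$
differs from that of $\zeta_0$ by at most $K$ times a constant depending only
on its order. Together with~\eqref{loss}, this gives
\begin{equation}
\label{risks}
\rho^2B_{\gamma,f}=16\,\zeta(3)+O(K),\quad
\rho^2M^\alpha_{\gamma,f}=26+O(L),\quad
E^\alpha_{\gamma,f}=\frac{8\,\zeta(3)}{13}+O(L).
\end{equation}

The proof rests on four lemmas, in which $L\leq L_0$. By a \emph{hybrid} we
mean a process on $\RR_+$ that follows one half of $X$ up to a fixed time
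$t\in[0,\infty]$ and then continues with the multiplicative increments of an
independent copy of $Z_0$.

\begin{lemma}
\label{L6}
Every hybrid $\widetilde X$ satisfies, for $s\geq0$ and $\delta>0$,
\begin{gather*}
\eb\sup_{v\geq s}\widetilde X^{1/2}(v)\leq2e^{-s/10},\qquad
\eb\Bigl(\int_s^\infty(1+v-s)\widetilde X(v)\,dv\Bigr)^{1/2}\leq Ce^{-s/10},\\
\eb|\widetilde X(s)-1|\leq\sqrt s,\qquad
\pb\Bigl(\int_0^1\widetilde X(v)\,dv\leq\delta\Bigr)\leq4\delta.
\end{gather*}
\end{lemma}

The difference of the generators of $Y$ and $\ln Z_0$ at the origin is
$$
\cG\phi=\int\bigl(\phi(x)-\phi(0)\bigr)\,\nu(dx)
-\tfrac12\bigl(\phi''(0)-\phi'(0)\bigr).
$$

\begin{lemma}
\label{L7}
Let $\phi\in C^4(\RR)$ satisfy $|\phi^{(j)}|\leq m$ on $[-1,1]$ for
$1\leq j\leq4$, and $|\phi(x)-\phi(0)|\leq m(1+e^x)$ on $\RR$. Then
$|\cG\phi|\leq CKm$.
\end{lemma}

Smoothness will be supplied by the Brownian part of a hybrid, through the
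vector $\Gamma=\bigl(Z_0(1),\int_0^1Z_0(v)\,dv,\int_0^1vZ_0(v)\,dv\bigr)$.

\begin{lemma}
\label{L8}
The vector $\Gamma$ has a density in the Schwartz class. There are centered
square integrable functionals $\Xi_1,\Xi_2,\ldots$ of $(W(v))_{0\leq v\leq1}$
such that, for every bounded continuous function $G$ on $\RR^3$,
$$
\frac{d^j}{dx^j}\,\eb G(e^x\Gamma)=\eb\bigl[G(e^x\Gamma)\,\Xi_j\bigr].
$$
\end{lemma}

The last lemma replaces one half of the process. Put
$A_a=\int_0^\infty(v+a)Z_0(v)\,dv$.

\begin{lemma}
\label{L9}
Let $X'$ be a hybrid, with $X'$, $Y$ and $Z_0$ independent. For $y\in\RR$ put
$$
S=\int_0^\infty(v+y)X'(v)\,dv,\qquad
U_\infty=\int_0^\infty(v-y)e^{Y_v}\,dv-S,\qquad U_0=A_{-y}-S.
$$
Then $\pb(U_\infty>0)$ and $\pb(U_\infty\geq0)$ both differ from
$\pb(U_0>0)=\pb(U_0\geq0)$ by at most $CKe^{-c|y|}$.
\end{lemma}

To deduce Theorem~\ref{T2}, note that $\rho\,\zeta_{\gamma,f}>y$ exactly when
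$\int_\RR(v-y)X(v)\,dv>0$. Lemma~\ref{L9} with $X'(v)=X(-v)$ replaces the right
half of $X$ in this event by that of $Z_0$. Now apply the lemma after
reflection, with $-y$ in place of $y$ and with this Brownian half as $X'$. The
integral changes sign, and passing to complementary events replaces the left
half as well. The total error is at most $CKe^{-c|y|}$.

\subsection*{The asymptotics \boldmath$\gamma\to0$}

As in~\cite{DN}, let $\mathcal D_0$ be the Skorohod space of functions on $\RR$
that vanish at infinity.

\begin{corollary}
\label{C}
As $\gamma\to0$, the following statements are equivalent:
\begin{itemize}
\item[\rm(a)] $L\to0$;
\item[\rm(b)] $Z_{\gamma,f}(\cdot/r_\gamma)$ converges weakly in
$\mathcal D_0$ to $Z_0$ for some numbers $r_\gamma>0$;
\item[\rm(c)] $\rho\,\xi^+_{\gamma,f}$ converges weakly to $\xi_0$;
\item[\rm(d)] $p^\pm/p_0\to1$ uniformly on $\RR\setminus\{0\}$.
\end{itemize}
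In this case one can take $r_\gamma=\rho$.
\end{corollary}

The equivalence of (a) and (b) should be regarded as a form of the convergence
criterion of~\cite{GKN}. What is added here is their equivalence with (c)
and~(d).

Theorem~\ref{T1} gives (a)$\Rightarrow$(d)$\Rightarrow$(c). If (c) holds, the
bound $p^+\leq\frac12e^{-cL}$ gives
$\pb(|\xi_0|<\delta)\leq\delta\liminf e^{-cL}$. Dividing by $\delta$ and
letting $\delta\to0$, we get~(a).

If (b) holds, then $\eb Z_{\gamma,f}^{1/2}(1/r_\gamma)\to e^{-1/8}$ by
boundedness in $L^2$, so $\chi\rho/r_\gamma\to1$ by~\eqref{chi}. Since $Z_0$ is
continuous and has a unique maximizer, $r_\gamma\xi^+_{\gamma,f}$ converges
weakly to $\xi_0$. Its density is at most $(\chi\rho/2r_\gamma)e^{-cL}$ by
Lemmas~\ref{L2} and~\ref{L3}, and (a) follows as before.

Finally, under (a), Lemma~\ref{L7} applied to sines and cosines shows that
$Y_1$ converges in law to $\ln Z_0(1)$. For L\'evy processes this implies
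convergence on compact intervals~\cite[Corollary~VII.3.6]{JS}. Reflection and
the first bound of Lemma~\ref{L6} then give (b) with $r_\gamma=\rho$.

\medskip

We close this section by evaluating the bounds for a fixed $f$. Here, and only
here, implied constants depend on $f$. Put
$$
d_\gamma^2=\eb(e^{\ell/2}-1)^2
=\int\bigl(\sqrt{f(x+\gamma)}-\sqrt{f(x)}\bigr)^2dx=\chi\rho/4.
$$
Plancherel's identity and Fatou's lemma give $\liminf d_\gamma/\gamma>0$ for
every $f$.

\smallskip\noindent\emph{Regular densities.} Under the assumptions
of~\cite{DN}, the functions $\bigl(\sqrt{f(\cdot+\gamma)}-\sqrt f\bigr)/\gamma$
converge in $L^2$ and $\ell\to0$ in probability. Hence $L\to0$ and
$\rho\sim I\gamma^2$, so Theorems~\ref{T1} and~\ref{T2} and Corollary~\ref{C}
contain~\cite[Theorem~1]{DN}.

\smallskip\noindent\emph{Rates.} Let $f$ be locally absolutely continuous with
$I_j=\int|f'/f|^jf<\infty$, where $j=3$ or $4$. We have
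$(e^{x/2}-1)^2|\tr x|^{j-2}\leq C|e^{x/j}-1|^j$ and
$$
\eb|e^{\ell/j}-1|^j=\bigl\|f^{1/j}(\cdot+\gamma)-f^{1/j}\bigr\|_j^j
\leq(\gamma/j)^jI_j.
$$
So $L=O(\gamma)$ if $I_3<\infty$, and $K=O(\gamma^2)$ if $f$ is symmetric and
$I_4<\infty$. Conversely, for $L<1/2$ Markov's inequality gives
$\mu([-2L,2L])\geq1/2$, whence $d_\gamma^2\leq CL^2$. Thus
$\liminf L/\gamma>0$ for every $f$, and the error in~\eqref{main} has exact
order $\gamma$ when $I_3<\infty$.

\smallskip\noindent\emph{The Gaussian case.} Here $\ell$ has no atoms and
$\rho=8(1-e^{-\gamma^2/8})$. By~\eqref{risks},
$\gamma^4B_{\gamma,f}=16\,\zeta(3)+O(\gamma^2)$. The change of normalization is
essential in~\eqref{main}. Indeed, $p_0(y)$ is of order $|y|^{-3/2}e^{-|y|/8}$
at infinity and $\rho<\gamma^2$. So for every small $\gamma$ the ratio of the
density of $\gamma^2\xi^\alpha_{\gamma,f}$ to $p_0$ is unbounded.

\smallskip\noindent\emph{Irregular densities.} We always have
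$L\leq\sup_x|\ln f(x+\gamma)-\ln f(x)|$, so uniform continuity of $\ln f$
suffices for $L\to0$. For $f(x)$ proportional to $\exp(-|x|^a)$ with
$0<a\leq1/2$, the Fisher information is infinite, yet $L\leq\gamma^a$.

\section{Proofs of the lemmas}
\label{PL}

\subsection*{Proof of Lemma~\ref{L1}}

For $x\neq0$ consider, on the segment between $0$ and $x$, the probability
density
$$
k_x(s)=\frac{\sinh(|x-s|/2)}{4\sinh^2(x/4)}
\leq\tfrac12\coth(|x|/4)\,e^{-|s|/2}\leq\frac{C}{|\tr x|}\,e^{-|s|/2}.
$$
Direct integration shows that
\begin{align*}
e^{zx}-1-z(e^x-1)&=z(z-1)\int_0^xe^{zs}(e^{x-s}-1)\,ds\\
&=2z(z-1)(e^{x/2}-1)^2\int e^{(z-1/2)s}k_x(s)\,ds.
\end{align*}
Draw $x$ from $\mu$, and then $\eta$ from $k_x$. Integrating the identity
against $\nu$ and using $\psi(1)=0$ and~\eqref{chi}, we obtain~\eqref{factor}.
Given $x$ and $\eta'$, the bound on $k_x$ shows that
$|\eta-\eta'|\geq c|\tr x|$ with probability at least $1/2$. Therefore
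$\eb(1-e^{-|\eta-\eta'|/2})\geq cL$.

Using $|\eta|\leq|x|$ when $|x|\leq1$ and the bound on $k_x$ otherwise, we get
$\eb\bigl[(|\eta|+\eta^2)e^{|\eta|/4}\bigr]\leq CL$. So on $[1/4,3/4]$ the
function $\eb e^{(z-1/2)\eta}-1$ and its first two derivatives are $O(L)$. On
this interval,
$$
\psi'(z)=\chi\bigl(z-\tfrac12+O(L)\bigr),\qquad\psi''(z)=\chi\,(1+O(L)).
$$
For $L\leq L_0$ it follows that $\theta=\frac12+O(L)$, that
$1-\chi=8\bigl(\psi(\frac12)-\psi(\theta)\bigr)=O(L^2)$, and that
$\sigma^2=\psi''(\theta)=1+O(L)$. We take $L_0$ so small that
$|\theta-\frac12|\leq\frac18$, $\chi\geq\frac45$ and
$\frac12\leq\sigma^2\leq2$. Both $|x|^3e^{|x|/4+\theta x}$ and
$(1+e^x)\1_{\{|x|>1\}}$ are then at most $C(e^{x/2}-1)^2|\tr x|$, which
gives~\eqref{mom}.

\subsection*{Proof of Lemma~\ref{L2}}

Let $\qb$ be the law under which the steps of $S_n$ have distribution
$e^x\pb(\ell\in dx)$. The walk tends to $-\infty$ under $\pb$ and to $+\infty$
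under $\qb$. Put
$$
q=\pb(S_n\leq0\text{ for all }n\geq1),\qquad
q^\circ=\pb(S_n<0\text{ for all }n\geq1).
$$

The variable $\rho\,\xi^+_{\gamma,f}$ equals $t>0$ exactly when $Y$ jumps at
$t$, the value $Y_{t-}$ is at least as large as all values of $\ln X$ to the
left of $t$, and $Y$ stays strictly below $Y_{t-}$ afterwards. By the
compensation formula and time reversal on $[0,t]$,
$$
p^+(t)=\rho^{-1}q^\circ\,\eb\Bigl[V(Y_t);\,Y_t=\max_{s\leq t}Y_s\Bigr]
=\rho^{-1}q^\circ u(t,0).
$$
Similarly, $\rho\,\xi^-_{\gamma,f}=t>0$ exactly when a jump of some size $x>0$
at time $t$ leads strictly above all values to the left of $t$, and the new
value is never exceeded. The reversed path now starts at $x$ and must stay
strictly positive. Since it takes finitely many values on $[0,t]$,
$$
p^-(t)=q\int_{x>0}\eb_x\Bigl[V(Y_t-);\,\min_{s\leq t}Y_s>0\Bigr]\nu(dx)
=q\int_{x>0}u(t,x-)\,\nu(dx),
$$
where $V(z-)$ is the left limit of $V$ at $z$. Both densities are continuous in
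$t$ because $\nu$ is finite. Reflection treats negative values, and
$\xi^\pm_{\gamma,f}\neq0$ almost surely.

For any random walk, $\pb(S_n\leq0\text{ for all }n\geq1)=
\exp\{-\sum_nn^{-1}\pb(S_n>0)\}$, and the same holds with the strict and weak
inequalities exchanged~\cite[Section~XII.7]{Fel}. Moreover,
\begin{gather*}
V(0)=\qb(S_n\geq0\text{ for all }n\geq1),\\
\rho\int_{x>0}e^xV(x-)\,\nu(dx)=\qb(S_n>0\text{ for all }n\geq1),\\
\pb(S_n\geq0)+\qb(S_n<0)=\pb(S_n>0)+\qb(S_n\leq0)=\eb\min(1,e^{S_n}).
\end{gather*}
Hence $\rho^{-1}q^\circ V(0)=q\int_{x>0}e^xV(x-)\,\nu(dx)=H$, which yields the
stated formulae.

The function $V$ is nondecreasing and vanishes on $(-\infty,0)$. So for
$x\geq0$
$$
\int\bigl(V(x+v)-V(x)\bigr)\,\nu(dv)\leq
\int\bigl(V(x+v)-V(x)\bigr)e^v\,\nu(dv)=0,
$$
where the equality comes from conditioning on the first jump under $\qb_x$.
Thus $V(Y_{t\wedge\tau})$ is a $\pb_x$-supermartingale, and $u(t,x)$ is
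nonincreasing in $t$. It follows that $p^\pm$ are nonincreasing on $(0,\infty)$
and bounded by $H$.

Suppose now that $\ell$ has no atoms. Then the maximum of $X$ is attained on a
single interval between consecutive jumps, whose index depends only on the jump
sizes. Let $D,D'$ be independent exponential variables of mean $\rho$. On
$\{\xi^-_{\gamma,f}>0\}$, the length of the interval is distributed as $D$ and
is independent of its left end. With probability $qV(0)=\rho H$ the interval
contains the origin, and it is then distributed as $(-D',D)$. The density of
$(1-\alpha)D-\alpha D'$ at $t>0$ is $\rho^{-1}\pb((1-\alpha)D\geq t)$.
Therefore
$$
p^\alpha(t)=\eb\,\widetilde p\bigl(t-(1-\alpha)D\bigr),\qquad t>0,
$$
where $\widetilde p=p^-$ on $(0,\infty)$ and $\widetilde p=H$ on $(-\infty,0]$.
This expression is continuous in $t$. Since $\widetilde p$ is nonincreasing, it
lies between its values at $\alpha=1$ and $\alpha=0$, which are $p^-(t)$ and
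$p^+(t)$.

\subsection*{Proof of Lemma~\ref{L3}}

We convert the series defining $H$ into a Fourier integral, as is customary in
sequential analysis (see~\cite{Sie}). The Cauchy density
$\kappa(s)=\bigl(2\pi(\frac14+s^2)\bigr)^{-1}$ has Fourier transform
$e^{-|x|/2}$, and $\min(1,e^x)=e^{x/2}e^{-|x|/2}$. Hence
$$
\eb\min(1,e^{S_n})=\int\bigl(\eb e^{(1/2+is)\ell}\bigr)^n\kappa(s)\,ds.
$$
As $|\eb e^{(1/2+is)\ell}|\leq\eb e^{\ell/2}<1$, we may sum under the integral.
Taking real parts gives $\ln H=\int\ln|\psi(\frac12+is)|\,\kappa(s)\,ds$. Now
use~\eqref{factor}, the identity $\int\ln(\frac14+s^2)\,\kappa(s)\,ds=0$, and
the inequality $\ln a\leq(a^2-1)/2$:
$$
\ln\frac{2H}\chi=\int\ln|\eb e^{is\eta}|\,\kappa(s)\,ds
\leq-\frac12\,\eb\bigl(1-e^{-|\eta-\eta'|/2}\bigr)\leq-cL.
$$

\subsection*{Proof of Lemma~\ref{L4}}

Bounds such as (a) go back to Mogul'skii~\cite{Mog} (see
also~\cite[Lemma~5]{DTW}), and the splitting used for (c) is standard in
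fluctuation theory. We give the proofs in order to track the dependence on $L$.

We use only that $\nu^*$ is centered, that $\frac12\leq\sigma^2\leq2$, and the
first bound in~\eqref{mom}. The conclusions therefore apply to $-Y$ as well.
Apply the Berry--Esseen inequality to $n$ increments of length $t/n$ and let
$n\to\infty$. This gives
\begin{equation}
\label{BE}
\sup_z\bigl|\pb_0^*(Y_t\leq z)-\Phi\bigl(z/(\sigma\sqrt t\,)\bigr)\bigr|
\leq CL/\sqrt t.
\end{equation}

(a) Let $z\geq L$. By~\eqref{BE}, from any point of $[0,z]$ the process becomes
negative within time $Cz^2$ with probability at least $1/4$. By the strong
Markov property, the mean time spent in $[0,z]$ before $\tau$ is at most
$Cz^2$, whatever the starting point. The compensation formula gives
$$
\eb^*_x(|Y_\tau|-L)^+=\eb_x^*\int_0^\tau\!\!\int(-Y_s-v-L)^+\,\nu^*(dv)\,ds
\leq C\int_{v<-L}|v|^3\,\nu^*(dv)\leq CL,
$$
and so $b\leq CL$.

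Let $\Delta_1,\Delta_2,\ldots$ be the absolute values of the successive strict
descending ladder steps. Then $b(z)$ is the mean overshoot over $z$ of the
renewal process with these steps. Hence
$$
\frac1a\int_0^ab(z)\,dz\geq\frac1{2a}\,
\eb^*\!\!\sum_{i:\,\Delta_1+\dots+\Delta_i\leq a}\!\!\Delta_i^2.
$$
As $a\to\infty$, the law of large numbers and Fatou's lemma give
$\eb^*\Delta_1^2\leq CL\,\eb^*\Delta_1$. If $n_x$ is the number of steps needed
to exceed $x$, Wald's identity gives $\eb^*n_x\,\eb^*\Delta_1=h(x)$ and
$\eb_x^*Y_\tau^2\leq\eb^*n_x\,\eb^*\Delta_1^2\leq CLh(x)$.

(b) Write $h=h(x)$ and $T=\eb_x^*(\tau\wedge t)$. By optional stopping,
\begin{equation}
\label{harm}
\eb^*_x[Y_s;\,\tau>s]\leq\eb^*_x[h(Y_s);\,\tau>s]
=\eb^*_x\bigl[Y_s+|Y_\tau|;\,\tau>s\bigr]=h.
\end{equation}
By Taylor's formula, the generator applied to $(z^+)^3$ is at most
$3\sigma^2z^++CL$. Hence $\eb_x^*[Y_t^3;\,\tau>t]\leq x^3+Cht+CLT$. Using (a)
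and the Cauchy--Schwarz inequality, we get
$$
\sigma^2T=\eb_x^*Y_{\tau\wedge t}^2-x^2
\leq CLh+\sqrt{h\,(x^3+Cht+CLT)}-x^2.
$$
Here $\sqrt{hx^3}-x^2\leq x\,b(x)\leq CLh$. Thus
$T\leq C(Lh+h\sqrt t+\sqrt{LhT})$, which implies the first bound. For the
second one, note that
$$
\eb^*_x\bigl[|Y_\tau|(\tau\wedge t)\bigr]
=\int_0^t\eb^*_x[b(Y_s);\,\tau>s]\,ds\leq\min(ht,\,CLT).
$$
Use the first entry of the minimum if $t\leq L^2$, and the second otherwise.

(c) Split $[0,t]$ into three equal parts. By (b), the probability of surviving
the first part is at most $Ch/\sqrt t$. The event also requires
$Y_t-Y_{t-s}\leq z+1$ for all $s\leq t/3$. By time reversal and (b) for $-Y$,
this has probability at most $C(1+z)/\sqrt t$. Given the increments on these two
parts, the increment over the middle part must fall in a prescribed unit
interval. By~\eqref{BE}, this has probability at most $C/\sqrt t$. The three
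parts are independent, so the bounds multiply.

(d) By (c) and the Markov property, it is enough to show that
$\eb_z^*[|Y_\tau|;\,\tau\leq1]\leq CLe^{-z/4}$. Let
$\tau'=\inf\{s\geq0:Y_s<1\}$. The process $e^{-Y_s/4}$ is a submartingale whose
mean is at most $Ce^{-z/4}$ for $s\leq1$. By (a) and Doob's inequality, the
event $\{\tau'<\tau\}$ contributes at most
$CL\,\pb_z^*(\tau'\leq1)\leq CLe^{-z/4}$. On $\{\tau'=\tau\}$ the process jumps
below zero from a level $r\geq1$, and
$\int(-r-v)^+\nu^*(dv)\leq CLe^{-r/4}$ by~\eqref{mom}. So this event
contributes at most $CL\int_0^1\eb_z^*e^{-Y_s/4}\,ds\leq CLe^{-z/4}$.

\subsection*{Proof of Lemma~\ref{L5}}

We shall use the fact that, up to a stopping time $T$ and on $\{T<\infty\}$,
the density of $\pb_x$ with respect to $\pb_x^*$ is
$e^{-\theta(Y_T-x)-T/8}$, and that of $\qb_x$ with respect to $\pb_x$ is
$e^{Y_T-x}$.

\smallskip\noindent\emph{Step 1: the function $V$.} For $z\geq0$ we have
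$1-V(z)=e^{-z}\eb_ze^{Y_\tau}$. Hence
\begin{equation}
\label{Vdec}
e^{-\theta z}V(z)=g(z)+e^{-z}\beta(z),
\end{equation}
where $g(z)=e^{-\theta z}(1-e^{-z})$ and
$\beta(z)=e^{-\theta z}\eb_z(1-e^{Y_\tau})\geq0$. By~\eqref{mom} and
Lemma~\ref{L4}(b), the event $\{Y_\tau<-1\}$ contributes to $\beta(z)$ at most
$$
\nu\bigl((-\infty,-1)\bigr)\,e^{-\theta z}\eb_z\tau
\leq CL\int_0^\infty e^{-s/8}\,\pb_z^*(\tau>s)\,ds\leq CL\min(1,h(z)).
$$
The rest of $\beta(z)$ equals
$\eb_z^*\bigl[e^{\theta|Y_\tau|-\tau/8}(1-e^{-|Y_\tau|});\,|Y_\tau|\leq1\bigr]$.
This is at most $Cb(z)$, and it differs from $b(z)$ by at most
$C\,\eb_z^*\bigl[Y_\tau^2+|Y_\tau|(\tau\wedge1)\bigr]\leq CLh(z)$. Thus
$\beta\leq CL$, which proves the bounds on $V$. Since
$(1-e^{-z})\beta(z)\leq CLz$, we also get
\begin{equation}
\label{beta}
e^{-z}\beta(z)=b(z)+O(Lh(z)).
\end{equation}

Fix $x$ and write $h=h(x)$. By~\eqref{Vdec},
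$e^{t/8-\theta x}u(t,x)=u_1+u_2$, where
$$
u_1=\eb_x^*[g(Y_t);\,\tau>t],\qquad
u_2=\eb_x^*[e^{-Y_t}\beta(Y_t);\,\tau>t].
$$
Relations~\eqref{beta} and~\eqref{harm} give the first estimate below. The
second follows from $\beta\leq CL$ and Lemma~\ref{L4}(c):
\begin{equation}
\label{u2}
u_2=\eb_x^*\bigl[|Y_\tau|;\,\tau>t\bigr]+O(Lh)\quad(t\geq0),\qquad
u_2=O(Lh\,t^{-3/2})\quad(t\geq1).
\end{equation}

\smallskip\noindent\emph{Step 2: the heat equation.} Extend $g$ to an odd
function and put
$$
\omega(r,z)=\eb\,g\bigl(z+\sigma W(r)\bigr),\qquad J(r)=\omega_z(r,0).
$$
Then $\omega$ is odd in $z$, $\omega_r=\frac{\sigma^2}2\omega_{zz}$, and
$J(0)=1$. The function $g$ has a Lipschitz derivative. The functions $g'$,
$g''$ and $g_1(z)=\int_{-\infty}^zg$ are $O(e^{-|z|/3})$, the last one because
$g$ is odd. Let $\varphi_r$ be the density of $\sigma W(r)$. For $r\leq1$ write
the first three derivatives of $\omega$ in $z$ as $g'*\varphi_r$,
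$g''*\varphi_r$ and $g''*\varphi_r'$. For $r\geq1$ write
$\partial_z^j\omega=g_1*\varphi_r^{(j+1)}$. These representations give
\begin{equation}
\label{heat}
\begin{gathered}
|\omega_z|\leq C(1+r)^{-3/2},\qquad|\omega_{zz}|\leq C(1+r)^{-2},\\
|\omega_{zzz}|\leq Cr^{-1/2}(1+r)^{-2}\bigl(1+|z|/\sqrt{1+r}\,\bigr)^{-3}.
\end{gathered}
\end{equation}
In particular,
\begin{equation}
\label{lin}
|\omega(r,z)-zJ(r)|\leq Cz^2(1+r)^{-2},\qquad
|J'(r)|\leq Cr^{-1/2}(1+r)^{-2}.
\end{equation}
Apply Dynkin's formula to $\omega(t-s,Y_s)$, stopped at $\tau\wedge t$. Since
$\omega$ is odd, we obtain
\begin{equation}
\label{dynkin}
u_1=\omega(t,x)+u_3+\int_0^t\eb_x^*[R(t-s,Y_s);\,\tau>s]\,ds,
\end{equation}
where $u_3=\eb_x^*\bigl[\omega(t-\tau,|Y_\tau|);\,\tau\leq t\bigr]$ and
$$
R(r,z)=\int\Bigl(\omega(r,z+v)-\omega(r,z)-v\,\omega_z(r,z)
-\frac{v^2}2\,\omega_{zz}(r,z)\Bigr)\nu^*(dv).
$$
A shift of $z$ by at most $|v|$ changes the last factor in~\eqref{heat} by a
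factor of at most $(1+|v|)^3$. So Taylor's formula and~\eqref{mom} give
$$
|R(r,z)|\leq C\min\Bigl(1,\;Lr^{-1/2}(1+r)^{-2}
\bigl(1+|z|/\sqrt{1+r}\,\bigr)^{-3}\Bigr).
$$

\smallskip\noindent\emph{Step 3: the integral in~\eqref{dynkin} is
$O\bigl(Lh(1+t)^{-3/2}\bigr)$.} For $t\leq L^2$ its modulus is at most
$C\eb_x^*(\tau\wedge t)\leq CLh$. Let $t>L^2$. Then Lemma~\ref{L4}(b) gives
$\eb_x^*(\tau\wedge t)\leq Ch\sqrt t$ and $\pb_x^*(\tau>t/2)\leq Ch/\sqrt t$.
The range $s\leq t/2$ contributes at most
$$
CLt^{-1/2}(1+t)^{-2}\,\eb_x^*(\tau\wedge t)\leq CLh(1+t)^{-2}.
$$
If $t\leq2$, the range $s>t/2$ contributes at most
$Cht^{-1/2}\int_0^{t/2}Lr^{-1/2}\,dr\leq CLh$. If $t>2$, Lemma~\ref{L4}(c)
bounds its contribution by
$$
\frac{CLh}{t^{3/2}}\int_0^\infty\frac1{\sqrt r\,(1+r)^2}
\sum_{j\geq0}\frac{1+j}{(1+j/\sqrt{1+r}\,)^3}\;dr\leq\frac{CLh}{t^{3/2}}\,,
$$
because the sum is $O(1+r)$.

\smallskip\noindent\emph{Step 4: we have
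$u_2+u_3=b(x)J(t)+O\bigl(Lh(1+t)^{-3/2}\bigr)$.} First let $0<t\leq2$.
By~\eqref{u2}, \eqref{lin}, Lemma~\ref{L4}(a) and $J(0)=1$, the two terms
combine into
$$
u_2+u_3=\eb_x^*\bigl[|Y_\tau|\,J(t-\tau\wedge t)\bigr]+O(Lh).
$$
For $0\leq s\leq t$ we have
$|J(t-s)-J(t)|\leq C(\sqrt t-\sqrt{t-s}\,)\leq Cs/\sqrt t$. The claim now
follows from the second bound of Lemma~\ref{L4}(b).

Next let $t>2$. By~\eqref{u2}, the term $u_2$ is absorbed in the error. On
$\{\tau\leq t/2\}$,
$$
\omega(t-\tau,|Y_\tau|)=|Y_\tau|J(t)
+O\bigl(Y_\tau^2\,t^{-2}+|Y_\tau|(\tau\wedge t)\,t^{-5/2}\bigr).
$$
Also $\eb_x^*[|Y_\tau|;\,\tau>t/2]\leq CLh/\sqrt t$ by Lemma~\ref{L4}(b). So
the event $\{\tau\leq t/2\}$ contributes $b(x)J(t)+O(Lh\,t^{-2})$ to $u_3$. On
$\{t/2<\tau\leq t\}$ use $|\omega(r,z)|\leq C|z|(1+r)^{-3/2}$, and cover
$(t/2,t]$ by unit intervals. By Lemma~\ref{L4}(d), this event contributes at
most $CLh\,t^{-3/2}\sum_{j\geq1}j^{-3/2}$. The claim is proved.

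\smallskip\noindent\emph{Step 5: conclusion.} By~\eqref{lin},
$\omega(t,x)=xJ(t)+O(x^2(1+t)^{-2})$. Together with Steps 3 and 4, this yields
\begin{equation}
\label{almost}
e^{t/8-\theta x}u(t,x)=hJ(t)+O\bigl((Lh+x^2)(1+t)^{-3/2}\bigr).
\end{equation}
We have $J(t)=\mathcal J(\theta,\sigma^2t)$, where
$$
\mathcal J(\theta,r)=\eb\,g'(W(r))=\sqrt{\frac2{\pi r^3}}
\int_0^\infty ze^{-\theta z}(1-e^{-z})\,e^{-z^2/2r}\,dz.
$$
Uniformly in $\theta\in[\frac38,\frac58]$, this lies between $c(1+r)^{-3/2}$
and $C(1+r)^{-3/2}$. The upper bound persists when a factor $z$ or $z^2/r$ is
inserted in the integral. Hence $\ln\mathcal J$ has bounded derivatives with
respect to $\theta$ and $\ln r$, and~\eqref{par} gives
$J(t)=\mathcal J(\frac12,t)(1+O(L))$.

For $\theta=\frac12$ we have $g'(z)=\frac32e^{-3|z|/2}-\frac12e^{-|z|/2}$.
Since $\eb e^{-a|W(t)|}=2e^{a^2t/2}\Phi(-a\sqrt t\,)$, formula~\eqref{p0} shows
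that $e^{-t/8}\mathcal J(\frac12,t)=2p_0(t)$. So~\eqref{almost} becomes
$$
e^{-\theta x}\,\frac{u(t,x)}{2p_0(t)}=h+O(Lh+x^2).
$$
By~\eqref{Vdec} and~\eqref{beta}, also $e^{-\theta x}V(x)=h+O(Lh+x^2)$. For
small $L_0$ the latter implies $h\leq2e^{-\theta x}V(x)+Cx^2$. Subtracting the
two relations proves the lemma for $t>0$. The case $t=0$ is trivial.

\subsection*{Proof of Lemma~\ref{L6}}

A hybrid is a positive martingale with independent multiplicative increments.
By~\eqref{chi} and $\frac45\leq\chi\leq1$,
$$
e^{-s/8}\leq\eb\widetilde X^{1/2}(s)\leq e^{-s/10}.
$$
By Doob's inequality, $\sup_{v\geq s}\widetilde X(v)/\widetilde X(s)$ exceeds
$a$ with probability at most $1/a$. Its square root therefore has mean at most
$2$, and the first bound follows by independence. For the second bound, split
the integral into unit intervals and use the subadditivity of the square root.

Next, $\eb(1-\widetilde X^{1/2}(s))^2=2-2\,\eb\widetilde X^{1/2}(s)\leq s/4$.
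The Cauchy--Schwarz inequality then gives the third bound. Finally,
$(1-\widetilde X^{1/2})^2$ is a submartingale, so
$\pb(\inf_{v\leq s}\widetilde X(v)\leq1/4)\leq s$. Taking $s=4\delta$ gives the
last bound when $\delta\leq1/4$, and otherwise it is trivial.

\subsection*{Proof of Lemma~\ref{L7}}

There is a number $c_\phi=O(m)$ such that, for all $x\in\RR$,
\begin{multline*}
\phi(x)-\phi(0)-\phi'(0)(e^x-1)\\
=(e^{x/2}-1)^2\Bigl(2\bigl(\phi''(0)-\phi'(0)\bigr)+c_\phi\tr x
+O\bigl(m\tr x^2\bigr)\Bigr).
\end{multline*}
For $|x|\leq1$ this is Taylor's formula. For $|x|>1$ it follows from
$1+e^x\leq C(e^{x/2}-1)^2$. Integrating against $\nu$ and using $\psi(1)=0$
and~\eqref{chi}, we get $|\cG\phi|\leq Cm(1-\chi+K)$. It remains to recall that
$1-\chi\leq CL^2\leq CK$.

\subsection*{Proof of Lemma~\ref{L8}}

We use the following facts from Malliavin calculus~\cite[Propositions~2.1.4
and~2.1.5, Section~2.3]{Nua}. Consider a stochastic differential equation with
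linear coefficients that satisfies H\"ormander's condition at its starting
point. At any positive time its solution is nondegenerate: the components lie
in the algebra $\mathbb D^\infty$ of smooth Wiener functionals, and the inverse
determinant of the Malliavin matrix has all moments. A nondegenerate vector
$\Gamma$ has a Schwartz density. Moreover, for each $\Xi\in\mathbb D^\infty$
there are $\mathcal H_i(\Xi)\in\mathbb D^\infty$ such that
$\eb[\partial_iG(\Gamma)\,\Xi]=\eb[G(\Gamma)\,\mathcal H_i(\Xi)]$ for all smooth
compactly supported $G$.

Our $\Gamma$ is the value of $(z_1,z_2,z_2-z_3)$ at time $1$, where
$$
dz_1=z_1\,dW,\qquad dz_2=z_1\,dt,\qquad dz_3=z_2\,dt,\qquad z(0)=(1,0,0).
$$
The diffusion field is $F_1=z_1\partial_1$, and the Stratonovich drift is
$F_0=-\frac12z_1\partial_1+z_1\partial_2+z_2\partial_3$. The fields
$$
F_1,\qquad[F_1,F_0]=z_1\partial_2,\qquad
[[F_1,F_0],F_0]=\tfrac12z_1\partial_2+z_1\partial_3
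$$
span $\RR^3$ at $z(0)$. Hence $\Gamma$ is nondegenerate.

Put $\Xi_0=1$ and $\Xi_{j+1}=\sum_i\mathcal H_i(\Gamma_i\Xi_j)$. For smooth
compactly supported $G$, integration by parts applied to $G(e^s\,\cdot)$ gives
$$
\eb[G(e^x\Gamma)\,\Xi_j]-\eb[G(\Gamma)\,\Xi_j]
=\int_0^x\eb[G(e^s\Gamma)\,\Xi_{j+1}]\,ds.
$$
By dominated convergence this extends to bounded continuous $G$, and the
integrand is continuous in $s$. Taking $G=1$ shows that $\eb\,\Xi_{j+1}=0$.

\subsection*{Proof of Lemma~\ref{L9}}

For $t\geq0$ and $x\in\RR$ put
$$
R_t=\int_0^t(v-y)e^{Y_v}\,dv-S,\qquad U_t(x)=R_t+e^{x+Y_t}A_{t-y}.
$$
Thus $U_t(0)=\int_0^\infty(v-y)\widetilde X(v)\,dv-S$ for the hybrid
$\widetilde X$ that switches at time $t$, and $U_0(0)=U_0$. For a Lipschitz
function $F:\RR\to[0,1]$ let $\phi_t(x)=\eb F(U_t(x))$.

\smallskip\noindent\emph{Step 1: interpolation.} We have
$A_a=\Gamma_3+a\Gamma_2+\Gamma_1A'_{a+1}$, where $A'$ is a copy of $A$ built
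from the increments of $W$ after time $1$. This expression is linear in
$\Gamma$. Conditioning on $(Y,S,A')$ and applying Lemma~\ref{L8}, we get
\begin{equation}
\label{der}
\phi_t^{(j)}(x)=\eb\bigl[F(U_t(x))\,\Xi_j\bigr].
\end{equation}
Moreover, $\Gamma_3$ enters $U_0$ with coefficient $1$. So $U_0$ has a density
bounded by the absolute constant
$\iint\sup_{z_3}p_\Gamma(z_1,z_2,z_3)\,dz_1dz_2$, where $p_\Gamma$ is the
density of $\Gamma$.

We claim that
\begin{equation}
\label{interp}
\phi_T(0)-\phi_0(0)=\int_0^T\cG\phi_t\,dt.
\end{equation}
In the proof of this identity, implied constants may depend on
$f,\gamma,F,y,T$. Consider the variable
$$
R_t+e^{Y_t}\Bigl(\int_0^\delta(t-y+v)e^{Y'_v}\,dv
+e^{Y'_\delta}A_{t+\delta-y}\Bigr).
$$
It has the law of $U_{t+\delta}(0)$ if $Y'$ is an independent copy of $Y$. It
has the law of $U_t(0)$ if $Y'$ is an independent copy of $\ln Z_0$. In both
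cases, by Lemma~\ref{L6} and $\eb e^{Y_t}=1$, replacing the integral by
$\delta(t-y)$ costs $O(\delta^{3/2})$ in mean. Put
$$
\phi_{t,\delta}(x)=\eb F\bigl(R_t+\delta(t-y)e^{Y_t}
+e^{x+Y_t}A_{t+\delta-y}\bigr).
$$
Formula~\eqref{der} has an obvious analogue for $\phi_{t,\delta}$. So this
function and its first four derivatives are uniformly bounded, and they
converge pointwise to those of $\phi_t$ as $\delta\to0$. Consequently
\begin{align*}
\phi_{t+\delta}(0)-\phi_t(0)
&=\eb\phi_{t,\delta}(Y_\delta)-\eb\phi_{t,\delta}\bigl(\ln Z_0(\delta)\bigr)
+O(\delta^{3/2})\\
&=\delta\,\cG\phi_{t,\delta}+O(\delta^{3/2}).
\end{align*}
Thus $t\mapsto\phi_t(0)$ is locally Lipschitz with right derivative
$\cG\phi_t$, which proves~\eqref{interp}.

By~\eqref{der} and Lemma~\ref{L7}, $|\cG\phi_t|\leq CK$, whatever the Lipschitz
constant of $F$. Approximating the indicator of an interval and using the bound
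on the density of $U_0$, we obtain
\begin{equation}
\label{anti}
\pb\bigl(|U_t(0)|\leq\delta\bigr)\leq C(\delta+Kt).
\end{equation}
We shall use this rough estimate to get a bound on $\cG\phi_t$ that is
integrable in $t$.

\smallskip\noindent\emph{Step 2: decay in $y$.} Put $\lambda=e^{-|y|/15}$. We
have
\begin{align*}
U_t(x)&\leq(1+e^x)\int_y^\infty(v-y)\widetilde X(v)\,dv-\int_0^1X'(v)\,dv
&&\text{if }y\geq2,\\
-U_t(x)&\leq\int_{|y|}^\infty(v-|y|)X'(v)\,dv-\int_0^1X'(v)\,dv
&&\text{if }y\leq-2.
\end{align*}
By Lemma~\ref{L6}, in both lines the first term exceeds $\lambda$ with
probability at most $C(1+e^x)\lambda^{-1/2}e^{-|y|/10}=C(1+e^x)\lambda$. Also
$\pb\bigl(\int_0^1X'\leq3\lambda\bigr)\leq12\lambda$. Therefore
\begin{equation}
\label{tail}
\pb\bigl(\operatorname{sign}(y)\,U_t(x)>-2\lambda\bigr)\leq C(1+e^x)\lambda.
\end{equation}
For $|y|<2$ this bound is trivial. The same argument applies to $U_\infty$,
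with $x=0$.

If $\lambda<K^2$, then by~\eqref{tail} all the probabilities in the lemma are
within $C\lambda\leq CKe^{-|y|/30}$ of $\1_{\{y<0\}}$, and the lemma follows.
From now on let $\lambda\geq K^2$, and put
$$
\epsilon=K^2,\qquad T=K^{-1/10}.
$$
Assume that $F=0$ on $(-\infty,-2\epsilon]$ and $F=1$ on $[2\epsilon,\infty)$.
Then~\eqref{tail} gives
\begin{equation}
\label{dy}
\eb\bigl|F(U_t(x))-\1_{\{y<0\}}\bigr|\leq C(1+e^x)\lambda.
\end{equation}

\smallskip\noindent\emph{Step 3: decay in $t$.} Let $t\leq T$ and
$\delta=(1+t)^{-9}$, so that $\epsilon+Kt\leq C\delta$. Suppose that
$(1+e^x)e^{Y_t}|A_{t-y}|\leq\delta$ and $|U_t(0)|>\delta+2\epsilon$. Then
$U_t(x)$ and $R_t$ are both within $\delta$ of $U_t(0)$, so
$F(U_t(x))=F(R_t)$. By Lemma~\ref{L6} and~\eqref{anti}, it follows that
\begin{equation}
\label{dt}
\begin{aligned}
\eb\bigl|F(U_t(x))-F(R_t)\bigr|
&\leq C\Bigl(\frac{(1+e^x)(1+t+|y|)}\delta\Bigr)^{1/2}e^{-t/10}+C\delta\\
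&\leq C(1+e^x)(1+|y|)(1+t)^{-9}.
\end{aligned}
\end{equation}

\smallskip\noindent\emph{Step 4: conclusion.} The weights $\Xi_j$ are centered
and independent of $R_t$. In~\eqref{der} we may therefore subtract either
$F(R_t)$ or $\1_{\{y<0\}}$ from $F(U_t(x))$. By the Cauchy--Schwarz inequality,
\eqref{dy} and~\eqref{dt}, the function $\phi_t$ satisfies the hypotheses of
Lemma~\ref{L7} with
$$
m=C\min\bigl(\lambda,\,(1+|y|)(1+t)^{-9}\bigr)^{1/2}
\leq C\bigl(\lambda(1+|y|)\bigr)^{1/4}(1+t)^{-9/4}.
$$
Hence~\eqref{interp} gives $|\eb F(U_T(0))-\eb F(U_0)|\leq CKe^{-c|y|}$. Since
$U_0$ has a bounded density, also $|\eb F(U_0)-\pb(U_0>0)|\leq C\epsilon$.

By Lemma~\ref{L6} and $|y|\leq30\ln(1/K)$,
$$
\pb\bigl(|U_T(0)-U_\infty|>\epsilon\bigr)
\leq C\epsilon^{-1/2}(1+T+|y|)^{1/2}e^{-T/10}\leq CK^2.
$$
Choose two functions $F_\pm$ as in Step~2, with $F_-=0$ on $(-\infty,\epsilon]$
and $F_+=1$ on $[-\epsilon,\infty)$. Then
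$$
\eb F_-(U_T(0))-CK^2\leq\pb(U_\infty>0)\leq\pb(U_\infty\geq0)
\leq\eb F_+(U_T(0))+CK^2.
$$
Since $K^2\leq Ke^{-|y|/30}$, the lemma follows.

\begin{thebibliography}{99}

\bibitem{BT} V.~Bally and D.~Talay, The law of the Euler scheme for stochastic
differential equations.~I, \emph{Probab. Theory Related Fields} \textbf{104}
(1996), 43--60.

\bibitem{BB} P.~K.~Bhattacharya and P.~J.~Brockwell, The minimum of an additive
process with applications to signal estimation and storage theory,
\emph{Z. Wahrsch. Verw. Gebiete} \textbf{37} (1976), 51--75.

\bibitem{D} S.~Dachian, On limiting likelihood ratio processes of some
change-point type statistical models, \emph{J. Statist. Plann. Inference}
\textbf{140} (2010); arXiv:0907.0440.

\bibitem{DN} S.~Dachian and I.~Negri, On compound Poisson processes arising in
change-point type statistical models as limiting likelihood ratios,
\emph{Stat. Inference Stoch. Process.} \textbf{14} (2011); arXiv:1007.2758.

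\bibitem{DTW} D.~Denisov, A.~Tarasov and V.~Wachtel, Berry--Esseen inequality
for random walks conditioned to stay positive, arXiv:2412.08502.

\bibitem{DTW2} D.~Denisov, A.~Tarasov and V.~Wachtel, Corrected diffusion
approximation for random walks conditioned to stay positive, arXiv:2602.18120.

\bibitem{Fel} W.~Feller, \emph{An Introduction to Probability Theory and Its
Applications}, Vol.~II, 2nd ed., Wiley, 1971.

\bibitem{FJK} S.~B.~Fotopoulos, V.~K.~Jandhyala and E.~Khapalova, Exact
asymptotic distribution of change-point mle for change in the mean of Gaussian
sequences, \emph{Ann. Appl. Stat.} \textbf{4} (2010), 1081--1104.

\bibitem{GKN} A.~Gushchin, N.~Kordzakhia and A.~Novikov, Translation invariant
statistical experiments with independent increments, \emph{Stat. Inference
Stoch. Process.} \textbf{21} (2018), 363--383.

\bibitem{Hin} D.~V.~Hinkley, Inference about the change-point in a sequence of
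random variables, \emph{Biometrika} \textbf{57} (1970), 1--17.

\bibitem{IKh} I.~A.~Ibragimov and R.~Z.~Khasminskii, \emph{Statistical
Estimation: Asymptotic Theory}, Springer, 1981.

\bibitem{JS} J.~Jacod and A.~N.~Shiryaev, \emph{Limit Theorems for Stochastic
Processes}, 2nd ed., Springer, 2003.

\bibitem{LLTY} D.~Li, S.~Ling, H.~Tong and G.~Yang, On Brownian motion
approximation of compound Poisson processes with applications to threshold
models, \emph{Adv. Decis. Sci.} \textbf{23} (2019).

\bibitem{Mog} A.~A.~Mogul'skii, Absolute estimates for moments of certain
boundary functionals, \emph{Theory Probab. Appl.} \textbf{18} (1973).

\bibitem{Nua} D.~Nualart, \emph{The Malliavin Calculus and Related Topics},
2nd ed., Springer, 2006.

\bibitem{RS} H.~Rubin and K.-S.~Song, Exact computation of the asymptotic
efficiency of maximum likelihood estimators of a discontinuous signal in a
Gaussian white noise, \emph{Ann. Statist.} \textbf{23} (1995), 732--739.

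\bibitem{Sie} D.~Siegmund, \emph{Sequential Analysis}, Springer, 1985.

\bibitem{Wu} Y.~Wu, Second order expansions for the moments of minimum point of
an unbalanced two-sided normal random walk, \emph{Ann. Inst. Statist. Math.}
\textbf{51} (1999), 187--200.

\bibitem{Yao} Y.-C.~Yao, Approximating the distribution of the maximum
likelihood estimate of the change-point in a sequence of independent random
variables, \emph{Ann. Statist.} \textbf{15} (1987), 1321--1328.

\bibitem{YP} P.~Yu and P.~C.~B.~Phillips, Threshold regression asymptotics:
from the compound Poisson process to two-sided Brownian motion,
\emph{Econom. Lett.} \textbf{172} (2018), 123--126.

\end{thebibliography}

\end{document}
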